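# A Counting Proof of the Likelihood Bound for Rank Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zeng, Wang and He (2022) calibrate an uncertainty set for an unknown rank by bounding the expected gap in relaxed likelihood between their estimator and the true rank. We give a short, self-contained proof of this bound in their model: the comparisons of each pair are independent and identically distributed, and each is correct with probability at least $p>1/2$. The original proof combines a Chernoff bound with a theorem on binomial tail conditional expectations. Ours counts sequences of outcomes and applies Bernoulli's inequality once. It yields a single formula for odd and even numbers of comparisons, which never exceeds the original bound and is half of it when all these numbers are even.

**Keywords:** rank aggregation, pairwise comparisons, uncertainty set, binomial distribution, Bernoulli's inequality.

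## 1 Introduction

The payoff of a decision often depends on a rank of candidates that is observed only through noisy comparisons. For such problems, Zeng, Wang and He (2022) study the robust formulation

$$\max_{\boldsymbol x}\ \min_{\pi\in U}\ h(\pi(\boldsymbol v),\boldsymbol x), \tag{1}$$

where $\boldsymbol x$ is the decision, $h$ is the payoff, and $\pi(\boldsymbol v)$ is a known vector of values permuted by the rank $\pi$. The set $U$ contains the ranks whose relaxed likelihood is within $D$ of the maximum. To choose $D$, one must know how far below the maximum the true rank can fall. Their main result, Theorem 1, bounds the expectation of this gap.

The gap is at most a sum over pairs of candidates, in which a pair with $K$ errors among $W$ comparisons contributes $(2K-W)^+=\max\{2K-W,0\}$. The difficulty is to bound the mean of this variable. The original proof writes the mean as a tail probability times a tail conditional expectation. It imports a separate theorem for each factor and evaluates both for each parity of $W$.

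We avoid this factorization. At most $2^{W-1}$ sequences of outcomes have a wrong majority, and one elementary estimate bounds the contribution of every such sequence. When the comparisons of each pair are i.i.d. and correct with probability at least $p>1/2$, this gives two contributions.

1. We prove Theorem 1 of Zeng et al. (2022) in full, for arbitrary comparison counts and pair-dependent accuracies. The only outside fact used is $(1+\delta)^j\ge 1+j\delta$ for $\delta\ge0$ and integers $j\ge 0$.

2. We replace their two-case bound for one pair by
$$\frac{W(1-p)\,[4p(1-p)]^{\lfloor W/2\rfloor}}{1+(2p-1)(W-1)},$$
which is strictly smaller whenever $W\ge2$ and $p<1$.

Section 2 discusses earlier work, and Section 3 sets out the model. Section 4 states the results, and Section 5 concludes. The deferred proofs and a numerical comparison appear in the Electronic Companion after the references.

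## 2 Related Works

### 2.1 Rank Aggregation

Braverman and Mossel (2007) study the rank that maximizes agreement with noisy comparisons, which is the maximum likelihood rank when all comparisons have the same accuracy. Zeng et al. (2022) use this score with unequal accuracies and build an uncertainty set from its values. Theirs is the closest work and contains the only earlier proof of the theorem that we know of. We keep two of its elementary steps, the reduction to single pairs and the replacement of each accuracy by its lower bound, and we prove both here.

### 2.2 Binomial Tails

Zeng et al. (2022) take the relative-entropy Chernoff bound from Arratia and Gordon (1989) and the bound on the tail conditional expectation from Pelekis (2017, Theorem 1.1). Pelekis proves the latter by backward induction on the threshold, using a recursion for conditional expectations and an estimate for ratios of consecutive tails. Our proof neither uses nor reproves these results.

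Bounding each sequence with a wrong majority and then counting the sequences is a standard way to bound the error probability of a majority vote. We borrow this idea, which appears in the amplification lemma of Sipser (2013, Section 10.2) and is closely related to the Bhattacharyya bound in coding theory. Telgarsky (2009) gives finer estimates of the same probability. Here each sequence is also weighted by its margin $s$. Our addition is to retain a factor $(2p)^{-(s-1)}$ in its probability, which absorbs this weight with the required constant.

Elezović (2026, Corollary 4.1) gives asymptotics for the expected absolute displacement of a biased random walk. For a fixed accuracy $p\in(1/2,1)$, they show that $\mathbb E(2K-W)^+$ has order $W^{-1/2}[4p(1-p)]^{W/2}$. Thus the original bound for one pair and ours both have the correct exponential rate, and neither captures the factor $W^{-1/2}$.

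## 3 Problem Formulation

We work in the model of Zeng et al. (2022). There are $n$ items with a true rank $\pi^*$ in the set $S_n$ of permutations. Each pair $i<j$ is compared a fixed number $W_{ij}\ge0$ of times. The comparisons of this pair are independent, and each agrees with $\pi^*$ with probability $p_{ij}$. Throughout,

$$p_{ij}\ge p,\qquad \tfrac12<p\le1,\qquad q=1-p,\qquad \delta=2p-1. \tag{2}$$

Independence between different pairs is needed only in Corollary 1.

Let $Y_{ij}$ count the comparisons that place $i$ ahead of $j$, and let $A_{ij}(\pi)=I[\pi(i)<\pi(j)]$. The relaxed likelihood is

$$L(\pi)=\sum_{i<j}A_{ij}(\pi)(2Y_{ij}-W_{ij}). \tag{3}$$

A relaxed maximum likelihood estimator is any maximizer $\hat\pi$ of $L$ over $S_n$. The gap and the uncertainty set are

$$\Delta=L(\hat\pi)-L(\pi^*),\qquad U=\{\pi\in S_n: L(\hat\pi)-L(\pi)\le D\}. \tag{4}$$

Zeng et al. write $\Delta(A(\hat\pi),A(\pi^*))$ for this gap. Their theorem states that $\mathbb E\Delta\le\sum_{i<j}f(W_{ij},p)$, where

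$$f(W,p)=\begin{cases}\dfrac{W+1}{(2p-1)W+3-2p}\left(4pq\,\dfrac{W^2}{W^2-1}\right)^{W/2}\left(\dfrac{(W-1)q}{(W+1)p}\right)^{1/2}, & W\text{ odd},\\[3ex] \dfrac{2Wq}{(2p-1)W+2-2p}\,(4pq)^{W/2}, & W\text{ even}.\end{cases} \tag{5}$$

The odd expression is indeterminate at $W=1$. We read it as its limit $f(1,p)=q$, which is computed in Section A.1. We also use the conventions $f(0,p)=0$ and $0^0=1$.

## 4 Statistical Properties

Let $K_{ij}$ be the number of comparisons of the pair $i<j$ that contradict $\pi^*$, so that $K_{ij}\sim \mathrm{Binomial}(W_{ij},1-p_{ij})$. Consider the contribution of this pair to $L(\hat\pi)-L(\pi^*)$. It is zero if the two ranks order the pair in the same way. Otherwise there are two possibilities.

- If $A_{ij}(\pi^*)=0$, the contribution is $2Y_{ij}-W_{ij}$, and $K_{ij}=Y_{ij}$.
- If $A_{ij}(\pi^*)=1$, the contribution is $W_{ij}-2Y_{ij}$, and $K_{ij}=W_{ij}-Y_{ij}$.

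In both cases it equals $2K_{ij}-W_{ij}$. Summing over the pairs proves the first lemma.

**Lemma 1.** *For every outcome of the comparisons,*

$$\Delta\le\sum_{i<j}(2K_{ij}-W_{ij})^+. \tag{6}$$

To bound the mean of one term, set $g(0,p)=0$ and

$$g(W,p)=\frac{Wq\,(4pq)^{\lfloor W/2\rfloor}}{1+\delta(W-1)},\qquad W\ge1. \tag{7}$$

The next lemma replaces both results imported by the original proof.

**Lemma 2.** *Let $1/2<p\le 1$, and let $K\sim\mathrm{Binomial}(W,u)$ with $0\le u\le q=1-p$. Then*

$$\mathbb E(2K-W)^+\le g(W,p). \tag{8}$$

The theorem follows by summing this estimate and comparing (7) with (5).

**Theorem 1.** *In the model of Section 3, with $p_{ij}\ge p>1/2$ for all $i<j$,*

$$\mathbb E\Delta\ \le\ \sum_{i<j}g(W_{ij},p)\ \le\ \sum_{i<j}f(W_{ij},p). \tag{9}$$

*In particular, if every pair is compared $m$ times, then*

$$\mathbb E\Delta\le\frac{n(n-1)}2\,g(m,p)\le\frac{n(n-1)}2\,f(m,p). \tag{10}$$

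As in Zeng et al. (2022), Hoeffding's inequality then gives a tail bound.

**Corollary 1.** *Suppose in addition that different pairs are compared independently and that some $W_{ij}$ is positive. For every $t>0$,*

$$\mathbb P\Big(\Delta\ge\sum_{i<j}g(W_{ij},p)+t\Big)\le\exp\left(-\frac{2t^2}{\sum_{i<j}W_{ij}^2}\right). \tag{11}$$

*The same inequality holds with $f$ in place of $g$.*

**Remark.** Under the assumptions of Corollary 1, for $0<\alpha<1$, the set $U$ contains $\pi^*$ with probability at least $1-\alpha$ if

$$D=\sum_{i<j}g(W_{ij},p)+\Big(\tfrac12\log(1/\alpha)\sum_{i<j}W_{ij}^2\Big)^{1/2}. \tag{12}$$

Indeed, $\pi^*\notin U$ means $\Delta>D$, and (11) bounds the probability of this event by $\alpha$.

## 5 Conclusion

For i.i.d. comparisons within each pair, with accuracy at least $p>1/2$, the likelihood bound of Zeng et al. (2022) follows from counting sequences and Bernoulli's inequality. The proof of Theorem 1 needs no exponential moments, relative entropy or conditional expectations. Odd and even counts are distinguished only in the final comparison with $f$, which is itself defined by cases. The bound $g$ can replace $f$ in the radius of the uncertainty set with the same coverage guarantee.

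## References

Arratia, R. and L. Gordon (1989). Tutorial on large deviations for the binomial distribution. *Bulletin of Mathematical Biology 51*(1), 125–131.

Braverman, M. and E. Mossel (2007). Noisy sorting without resampling. arXiv:0707.1051.

Elezović, N. (2026). Absolute deviations of the binomial about a prescribed centre: the tail expansion in closed form. arXiv:2609.19064.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association 58*, 13–30.

Pelekis, C. (2017). Lower bounds on binomial and Poisson tails: an approach via tail conditional expectations. arXiv:1609.06651.

Sipser, M. (2013). *Introduction to the Theory of Computation* (3rd ed.). Cengage Learning.

Telgarsky, M. (2009). Central binomial tail bounds. arXiv:0911.2077.

Zeng, J., S. Wang, and Q.-C. He (2022). Decision analytics with rank uncertainty. Manuscript, Southern University of Science and Technology, October 23, 2022.

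## A Electronic Companion

### A.1 Proofs

**Lemma 2**

*Proof.* The case $W=0$ is trivial. For $W\ge1$, view $K$ as the number of errors in $W$ independent trials, and call a sequence of outcomes *bad* if it has more than $W/2$ errors. Only bad sequences contribute to $\mathbb E(2K-W)^+$. There are at most $2^{W-1}$ of them, since a sequence and its complement cannot both be bad.

Fix a bad sequence with $k$ errors and margin $s=2k-W$, so that $1\le s\le W$. Since $u\le q<1/2$, its probability is

$$u^s\,[u(1-u)]^{W-k}\le q^s(pq)^{W-k}=q^kp^{W-k}.$$

Its contribution to the expectation is therefore at most

$$s\,q^kp^{W-k}=\frac{q}{2^{W-1}}\cdot(4pq)^{k-1}\cdot\frac{s}{(2p)^{s-1}}. \tag{13}$$

The middle factor is at most $(4pq)^{\lfloor W/2\rfloor}$, because $4pq\le1$ and $k-1\ge\lfloor W/2\rfloor$. For the last factor, Bernoulli's inequality with $2p=1+\delta$ gives

$$\frac{s}{(2p)^{s-1}}\le\frac{s}{1+\delta(s-1)}\le\frac{W}{1+\delta(W-1)},$$

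where the second inequality is equivalent to $(1-\delta)s\le(1-\delta)W$. Thus each of the at most $2^{W-1}$ bad sequences contributes at most $g(W,p)/2^{W-1}$. $\square$

**Theorem 1**

*Proof.* Take expectations in Lemma 1 and apply Lemma 2 with $u=1-p_{ij}\le q$. This gives the first inequality in (9).

It remains to check that $g\le f$. For even $W$, we have $(2p-1)W+2-2p=1+\delta(W-1)$, so $f(W,p)=2g(W,p)$.

For odd $W\ge3$, we have $(2p-1)W+3-2p=2+\delta(W-1)$ and

$$\left(4pq\,\frac{W^2}{W^2-1}\cdot\frac{(W-1)q}{(W+1)p}\right)^{1/2}=\frac{2Wq}{W+1}.$$

Substituting in (5) gives

$$f(W,p)=\frac{Wq\,(4pq)^{(W-1)/2}}{1+\delta(W-1)/2}\left(\frac{W^2}{W^2-1}\right)^{(W-1)/2}. \tag{14}$$

Compared with (7), the denominator is smaller and the extra factor exceeds 1. Hence $f(W,p)\ge g(W,p)$.

The rewriting (14) of the odd expression is valid for all real $W>1$ and tends to $q$ as $W\downarrow1$. So $f(1,p)=q=g(1,p)$. This proves (9), and (10) is the case $W_{ij}=m$. $\square$

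**Corollary 1**

*Proof.* Hoeffding (1963, Theorem 2) shows that if $X$ is a sum of independent variables $X_e\in[0,b_e]$ with $\sum_e b_e^2>0$, then

$$\mathbb P(X\ge\mathbb EX+t)\le\exp\Big(-2t^2\Big/\sum_e b_e^2\Big)\qquad\text{for all }t>0.$$

Apply this to $X=\sum_{i<j}(2K_{ij}-W_{ij})^+$, whose terms are independent and lie in $[0,W_{ij}]$. Lemma 1 gives $\Delta\le X$, and Lemma 2 gives $\mathbb EX\le\sum_{i<j}g(W_{ij},p)$. The event in (11) therefore implies $X\ge\mathbb EX+t$, which proves (11). The version with $f$ follows from $g\le f$. $\square$

### A.2 Numerical Results

Table 1 evaluates the two bounds for one pair at the comparison counts and accuracies used in the experiments of Zeng et al. (2022). It is an illustration and plays no part in the proofs.

| $W$ | $p$ | $\mathbb E(2K-W)^+$ | $g(W,p)$ | $f(W,p)$ |
|---|---|---|---|---|
| 3 | 0.6 | 0.4800 | 0.8229 | 1.0800 |
| 3 | 0.7 | 0.2700 | 0.4200 | 0.6075 |
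| 3 | 0.8 | 0.1200 | 0.1745 | 0.2700 |
| 5 | 0.6 | 0.5120 | 1.0240 | 1.4286 |
| 5 | 0.7 | 0.2295 | 0.4071 | 0.6380 |
| 5 | 0.8 | 0.0720 | 0.1205 | 0.2020 |

Table 1: The exact mean for $K\sim\mathrm{Binomial}(W,1-p)$ and its two upper bounds, to four decimal places.
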